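\documentclass[a4paper,oneside,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Critical Integrability Exponent for Terminal Perturbations of Scalar Quadratic BSDEs with Autonomous Principal Part}
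\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We determine how much integrability is lost when the bounded terminal value of a scalar quadratic backward stochastic differential equation (BSDE) is perturbed. The generator is deterministic, $C^1$ in $(y,z)$ and Lipschitz in $y$. Its $z$-gradient has linear growth and equals $\nabla g(z)+o(|z|)$ for some function $g$, which need not be convex. For terminal values in a compact interval and $1<r<\infty$, the solution map is Lipschitz in $L^r$, and the adjoint processes are bounded in the conjugate space, if and only if $r$ exceeds a critical exponent given by an explicit integral. No integrability is lost exactly when $\nabla g(z)=cz+o(|z|)$. For a positive definite quadratic form, the estimate holds on every interval if and only if $r$ is at least the condition number. For every quadratic form, Markovian terminal values have the same threshold. As an application, we consider generators $g(z)$ that are homogeneous of degree two and have a Lipschitz gradient. Solutions with all exponential moments are always unique if and only if $g$ does not change sign. When it does, we find a doubly exponential uniqueness class whose rate is sharp up to the endpoint.

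\section{Introduction}

Consider the scalar backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^T f(s,Y_s,Z_s)\,ds-\int_t^T Z_s^{\intercal}dW_s,\qquad t\in[0,T].
\end{equation}
For a Lipschitz generator, the solution is a Lipschitz function of $\xi$ in every $L^r$ with $1<r<\infty$ \cite{EPQ97}. The terminal perturbation method \cite{EPQ01,JP,JZ} is built on this fact. It treats a control problem with a sample-wise terminal constraint by taking the terminal state as the control and varying it in $L^2$.

Ji and Xu \cite{JX} extended the method to generators of quadratic growth in $z$. In doing so they had to replace $L^2$ by a space $L^{4\bar p^*}$, where $\bar p^*$ grows doubly exponentially with the bound on $Y_T$. The reason lies in the adjoint process
\begin{equation}\label{adjoint}
dq_t=q_t\big[f_y(t,Y_t,Z_t)\,dt+f_z(t,Y_t,Z_t)^{\intercal}dW_t\big],\qquad q_0=1,
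\end{equation}
whose terminal value is the gradient of $\xi\mapsto Y_0$. It is driven by a martingale of bounded mean oscillation (BMO), and the reverse H\"older inequality \cite{Kaz} provides only moments of order slightly above one. Exponents of the same origin occur in the differentiability theory of quadratic BSDEs \cite{AIR,BC}, in their approximation \cite{IR}, and in the global maximum principle \cite{HJX}. Geiss and Ylinen \cite{GY} refined them by using sliceable numbers in place of the BMO norm. Terminal perturbations with quadratic generators are also studied in \cite{LSX}. The exponents in this literature are sufficient conditions. They do not tell us whether the loss of integrability belongs to the equation or to the method, or how large it really is.

We answer both questions for deterministic generators with the usual derivative bounds and an autonomous principal part, meaning that $f_z(t,y,z)=\nabla g(z)+o(|z|)$ (Assumption \ref{A1}). The last requirement is automatic if $f$ depends only on $z$. Put
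\begin{equation}\label{ell}
h_p(v)=\limsup_{|z|\to\infty}\frac{p\,|\nabla g(z)-vz|^2+2v\,g(z)-v^2|z|^2}{|z|^2},
\qquad
\ell(p)=\int_{\R}\frac{dv}{h_p(v)^+},
\end{equation}
with $1/0=\infty$. Let $\xi$ range over the random variables with values in a compact interval $I$. Let $M$ be the largest width of the range of $Y_t$, which is the length of $I$ if $f$ is nonincreasing in $y$. For conjugate exponents $p,r\in(1,\infty)$, Theorem \ref{main} states that
\[
\xi\mapsto(Y,Z)\ \text{is Lipschitz in }L^r
\quad\Longleftrightarrow\quad
\sup_{\xi}\E\Big[\sup_t q_t^p\Big]<\infty
\quad\Longleftrightarrow\quad
M<\ell(p).
\]
The last condition has the form $r>r_c(M)$. If $f_z$ is Lipschitz in $z$ and $r\le r_c(M)$, then the supremum of the H\"older exponents of $\xi\mapsto Y_0$ in $L^r$ is $r/r_c(M)$.

The formula gives a dichotomy. If $\nabla g(z)=cz+o(|z|)$, as for the entropic generator $\frac c2|z|^2$, then $r_c=1$. Every other $g$ loses integrability, however short $I$ is. For $f=\frac12z^{\intercal}\Gamma z$ with $\Gamma$ positive definite, $r_c(M)$ tends to the condition number of $\Gamma$ as $M\to\infty$, and the $L^2$ estimate holds on all intervals exactly when that number is at most two. For $f=\frac12(z_1^2-z_2^2)$ we obtain
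\[
r_c(M)=e^{M/2}.
\]
When $f$ is a quadratic form, the threshold does not change if only terminal values $\Phi(W_T)$ are allowed (Theorem \ref{markov}). It is therefore also the sharp stability exponent of the corresponding viscous Hamilton--Jacobi equation.

The growth of $r_c$ matters for unbounded terminal values. There, existence follows from exponential moments \cite{BH06}, while uniqueness has been proved for convex generators \cite{BH08,DHR} and under several substitutes for convexity \cite{BR,FHT}. Let $f=g(z)$ be homogeneous of degree two with a Lipschitz gradient. Theorem \ref{unique} shows that the sign of $g$ decides the question. If $g$ has one sign, solutions with all exponential moments are unique. If $g$ takes both signs, there is an explicit $\kappa>0$ such that uniqueness in the class $\E[\exp(e^{k\sup|Y|})]<\infty$ holds for $k>2\kappa$ and fails for $0<k<2\kappa$.

Three obstacles have to be overcome. First, the BMO norm ignores the correlation between $q$ and the bounded process $Y$. We retain it by applying It\^o's formula to $q^pB(Y)$. This leads to the equation $v'=h_p(v)$ for a multiple $v$ of $B'/B$, and $\ell(p)$ is the time that $v$ needs to run from $-\infty$ to $+\infty$. Second, the difference of two solutions is driven by an average of $f_z$, for which this computation is not available. We therefore estimate derivatives along segments of terminal values. Third, sharpness requires extremal terminal values for a generator with no symmetry. We construct them by solving \eqref{bsde} forward in time with a large, piecewise constant $Z$.

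The use of a special function goes back to Burkholder \cite{Bur}, and Vasyunin \cite{Vas} applied it to reverse H\"older inequalities for weights. Our passage to Markovian data is a nonlinear version of the transference by separated frequencies in \cite{Bou,GMS}.

Section 2 fixes the setting and defines the critical exponent. Section 3 proves the threshold and derives its consequences for the control system of \cite{JX} and for Markovian data. Section 4 contains the application to uniqueness.

\section{Preliminaries and problem formulation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, let $(\cF_t)$ be its augmented filtration, and write $\E_t=\E[\,\cdot\mid\cF_t]$. For adapted processes we set
\[
Y^*=\sup_{t\le T}|Y_t|,\qquad \|Y\|_{\cS^r}=\|Y^*\|_{L^r},\qquad
\|Z\|_{2,r}=\Big\|\Big(\int_0^T|Z_t|^2dt\Big)^{1/2}\Big\|_{L^r}.
\]
The stochastic integral of $\mu$ is $\mu\cdot W$, and its Dol\'eans-Dade exponential is $\cE(\mu)$. A solution of \eqref{bsde} is an adapted pair with $Y$ continuous and $\int_0^T|Z_t|^2dt<\infty$ a.s. Constants denoted by $C$ may differ between occurrences.

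\begin{assumption}\label{A1}
The function $f:[0,T]\times\R\times\R^d\to\R$ is deterministic, continuous, and continuously differentiable in $(y,z)$.

(i) For some $L>0$ we have $|f(t,0,0)|\le L$, $|f_y|\le L$ and $|f_z|\le L(1+|z|)$.

(ii) There is $g\in C^1(\R^d)$ such that $f_z(t,y,z)-\nabla g(z)=o(|z|)$ as $|z|\to\infty$, uniformly in $t$ and in $y$ in bounded sets.
\end{assumption}

This assumption is in force throughout. It implies $|\nabla g(z)|\le C(1+|z|)$. By integration along rays, it also implies $f-g=o(|z|^2)$ with the same uniformity. The next assumption is used only where it is mentioned.

\begin{assumption}\label{A2}
$|f_z(t,y,z)-f_z(t,y,z')|\le L|z-z'|$ for all $t,y,z,z'$.
\end{assumption}

We rely on three known results.
\begin{itemize}
\item[(P1)] \cite{Kob,BH08,AIR} For bounded $\xi$, equation \eqref{bsde} has a unique solution $(Y^\xi,Z^\xi)$ with $Y^\xi$ bounded. The supremum norm of $Y^\xi$ and the BMO norm of $Z^\xi\cdot W$ are bounded in terms of $L$, $T$ and $\|\xi\|_\infty$.
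\item[(P2)] \cite{Kaz} Let $\mu\cdot W\in\mathrm{BMO}$. Then $\|\mu\|_{2,r}\le C_r$ for all finite $r$, the process $\cE(\mu)$ is a uniformly integrable martingale, and $\E_t[(\cE(\mu)_T/\cE(\mu)_t)^{p_0}]\le C$ for some $p_0>1$. Here $p_0$ and the constants depend on $\mu$ only through a bound for the BMO norm. The Girsanov transform of a BMO martingale is a BMO martingale under $\cE(\mu)_T\,\PP$.
\item[(P3)] \cite{BB,DT} If $U$ is continuous and adapted and $1<r<\infty$, then $\|U\mu\|_{2,r}\le C_r\|U\|_{\cS^r}\|\mu\cdot W\|_{\mathrm{BMO}}$.
\end{itemize}

\subsection{Terminal perturbations}

For bounded $\xi$, let $q^\xi$ solve \eqref{adjoint} along $(Y^\xi,Z^\xi)$, and put
\[
\cY(\xi)=Y^\xi_0,\qquad \mu^\xi_t=f_z(t,Y^\xi_t,Z^\xi_t),\qquad \Q^\xi=\cE(\mu^\xi)_T\,\PP .
\]
The ratio $q^\xi/\cE(\mu^\xi)$ lies between $e^{-LT}$ and $e^{LT}$.

Given bounded $\xi$ and $\xi'$, write $\Delta Y=Y^{\xi'}-Y^\xi$ and $\Delta Z=Z^{\xi'}-Z^\xi$. Let $\tilde\beta$ and $\tilde\mu$ be the averages of $f_y$ and $f_z$ over the segment joining the two solutions. Then
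\begin{equation}\label{diff}
d\Delta Y_t=-(\tilde\beta_t\Delta Y_t+\tilde\mu_t^{\intercal}\Delta Z_t)\,dt+\Delta Z_t^{\intercal}dW_t ,
\end{equation}
and $\tilde\mu\cdot W\in\mathrm{BMO}$ by (P1). With $\tilde q=e^{\int\tilde\beta\,dt}\cE(\tilde\mu)$, it follows from (P2) that
\begin{equation}\label{rep}
\Delta Y_t=\E_t\big[(\tilde q_T/\tilde q_t)(\xi'-\xi)\big].
\end{equation}
This formula contains the strict comparison theorem and the bound $|\Delta Y|\le e^{LT}\|\xi'-\xi\|_\infty$.

Fix a compact interval $I$ of positive length. The admissible terminal values are
\[
\cU_I=\{\xi:\ \xi\text{ is }\cF_T\text{-measurable and }\xi\in I\text{ a.s.}\}.
\]
Let $y^-<y^+$ be the solutions of $\dot y=-f(t,y,0)$ whose values at $T$ are the endpoints of $I$. By comparison, $y^-(t)\le Y^\xi_t\le y^+(t)$ for all $\xi\in\cU_I$. We set
\begin{equation}\label{M}
M=\max_{t\in[0,T]}\big(y^+(t)-y^-(t)\big).
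\end{equation}
If $f$ is nonincreasing in $y$, then $M$ is the length $|I|$.

\subsection{The critical exponent}

For $p\ge1$, let
\[
H_p(z,v)=p\,|\nabla g(z)-vz|^2+2v\,g(z)-v^2|z|^2
\]
be the numerator in \eqref{ell}. For $|z|\ge1$, the quotient $H_p(z,v)/|z|^2$ is $(p-1)v^2$ plus an affine function of $v$ whose coefficients are bounded in $z$. These quotients are locally Lipschitz in $(p,v)$, uniformly in $z$. Hence $h_p(v)$ is locally Lipschitz in $(p,v)$, and
\begin{equation}\label{hgrowth}
h_p(v)=(p-1)v^2+O(1+|v|)\quad\text{locally uniformly in }p.
\end{equation}
For the same reason, for every $\varepsilon>0$ and all $v$ in a given bounded set,
\begin{equation}\label{hunif}
H_p(z,v)\le (h_p(v)+\varepsilon)|z|^2+C_\varepsilon .
\end{equation}
We call $g$ \emph{entropic at infinity} if $\nabla g(z)=cz+o(|z|)$ for some $c\in\R$. The value $c=0$ is allowed.

\begin{lemma}\label{lem-ell}
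The function $\ell:[1,\infty)\to(0,\infty]$ is continuous and nonincreasing, it is strictly decreasing where it is finite, and $\ell(1)=\infty$. If $g$ is entropic at infinity, then $\ell\equiv\infty$. Otherwise $\ell(p)\to0$ as $p\to\infty$.
\end{lemma}

\begin{proof}
The function $h_p(v)$ is nondecreasing in $p$. If $p<p'$, then \eqref{hgrowth} gives $h_p(v)<h_{p'}(v)$ for large $|v|$. This proves the monotonicity statements, and \eqref{hgrowth} also gives $\ell(1)=\infty$.

Since $h_p$ is locally Lipschitz, $\ell(p)$ is finite exactly when $p>1$ and $h_p>0$ everywhere. In that case $h_{p'}(v)\ge c(1+v^2)$ with $c>0$ for all $p'$ near $p$, and continuity at $p$ follows by dominated convergence. Where $\ell(p)=\infty$, continuity follows from Fatou's lemma.

Let $D(v)=\limsup_{|z|\to\infty}|\nabla g(z)-vz|^2/|z|^2$. This function is continuous, and $D(v)/v^2\to1$ as $|v|\to\infty$. If $D(c)=0$, then $g(z)=\frac c2|z|^2+o(|z|^2)$, so $h_p(c)=0$ for every $p$. If $D$ has no zero, then $D(v)\ge c_0(1+v^2)$ with $c_0>0$. Hence $h_p(v)\ge(pc_0-C)(1+v^2)$ with $C$ independent of $p$, and $\ell(p)=O(1/p)$.
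\end{proof}

If $g$ is entropic at infinity, we put $r_c(M)=1$. Otherwise $\ell(p_c)=M$ for exactly one $p_c\in(1,\infty)$, and we put $r_c(M)=p_c/(p_c-1)$. In both cases, for conjugate $p,r\in(1,\infty)$,
\[
M<\ell(p)\quad\Longleftrightarrow\quad r>r_c(M).
\]

\section{Sharp stability under terminal perturbations}

\subsection{Variational estimates}

The first two lemmas are variants of known results \cite{AIR,BC,JX}. We prove them in the form that we need.

\begin{lemma}\label{lem-Z}
Let $\xi,\xi'$ be bounded and $1<r<\infty$. Then $\|\Delta Z\|_{2,r}\le C\|\Delta Y\|_{\cS^r}$, where $C$ depends only on $r$, $L$, $T$ and a bound for $\xi$ and $\xi'$.
\end{lemma}

\begin{proof}
By \eqref{diff}, It\^o's formula for $|\Delta Y|^2$ and Young's inequality,
\[
\frac12\int_0^T|\Delta Z_t|^2dt\le C\big((\Delta Y)^*\big)^2+2\int_0^T|\Delta Y_t\tilde\mu_t|^2dt+2\Big|\int_0^T\Delta Y_t\Delta Z_t^{\intercal}dW_t\Big| .
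\]
Raise this to the power $r/2$ and take expectations. By (P3) and the Burkholder--Davis--Gundy inequality,
\[
\|\Delta Z\|_{2,r}^r\le C\|\Delta Y\|_{\cS^r}^r+C\|\Delta Y\|_{\cS^r}^{r/2}\|\Delta Z\|_{2,r}^{r/2}.
\]
The left side is finite by (P2), and the claim follows.
\end{proof}

\begin{lemma}\label{lem-der}
Let $\xi,\eta$ be bounded, let $A\in\cF_t$, and put $\xi^\lambda=\xi+\lambda\eta$. Then
\[
\frac{d}{d\lambda}\E\big[\one_AY^{\xi^\lambda}_t\big]=\E\big[\one_A\,(q^{\xi^\lambda}_T/q^{\xi^\lambda}_t)\,\eta\big],\qquad\lambda\in\R.
\]
\end{lemma}

\begin{proof}
It suffices to differentiate at $0$. By \eqref{rep} with $\xi'=\xi^\lambda$, the difference quotient is $\E[\one_A(\tilde q_T/\tilde q_t)\eta]$. As $\lambda\to0$, we have $\Delta Y\to0$ uniformly, and $\|\Delta Z\|_{2,2}\to0$ by Lemma \ref{lem-Z}. Thus $\tilde\beta$ and $\tilde\mu$ converge in $dt\otimes d\PP$-measure to $f_y$ and $f_z$ along $(Y^\xi,Z^\xi)$. The bounds $|\tilde\beta|\le L$ and $|\tilde\mu|\le L(1+|Z^\xi|+|\Delta Z|)$ improve this to convergence in $L^2(dt\otimes d\PP)$. Therefore $\tilde q_T/\tilde q_t\to q^\xi_T/q^\xi_t$ in probability. These ratios are uniformly integrable by (P2).
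\end{proof}

Under Assumption \ref{A2}, the gradient also bounds from below the effect of a perturbation of fixed size.

\begin{lemma}\label{lem-low}
Let Assumption \ref{A2} hold. For bounded $\xi$, $A\in\cF_T$ and $x\in\R$,
\[
|\cY(\xi+x\one_A)-\cY(\xi)|\ge \frac{1-e^{-L|x|}}{Le^{LT}}\;\Q^\xi(A).
\]
\end{lemma}

\begin{proof}
Take $\xi'=\xi+x\one_A$. The difference of the generators can be written as $\beta\Delta Y+(\mu^\xi)^{\intercal}\Delta Z+R$, where $|\beta|\le L$ and $|R|\le\frac L2|\Delta Z|^2$. Put $k=Le^{LT}$ and $U=\operatorname{sgn}(x)\,e^{\int\beta\,dt}\Delta Y$. Under $\Q^\xi$, the drift of $U$ is at most $\frac k2\,d\langle U\rangle$ in absolute value. Hence $e^{-kU}$ is a bounded $\Q^\xi$-submartingale. Since $kU_T\ge L|x|\one_A$, we obtain
\[
1-kU_0\le e^{-kU_0}\le\E^{\Q^\xi}[e^{-kU_T}]\le1-(1-e^{-L|x|})\,\Q^\xi(A).\qedhere
\]
\end{proof}

\subsection{Integrability of the adjoint process}

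Fix $p>1$. Let $Y$ be an It\^o process with values in a compact interval $J$, write $dY=-F\,dt+Z^{\intercal}dW$, and let $\mu$ be progressively measurable. Suppose that for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
\begin{equation}\label{close}
|F-g(Z)|+|\mu-\nabla g(Z)|^2\le\varepsilon|Z|^2+C_\varepsilon .
\end{equation}
For $v\in C^1(J)$, let $B>0$ satisfy $B'=-(p-1)vB$. Then $B''=(p-1)\big((p-1)v^2-v'\big)B$. By It\^o's formula, the drift of $\cE(\mu)^pB(Y)$ is
\begin{equation}\label{ito}
\frac{p-1}{2}\,\cE(\mu)^pB(Y)\,\Theta\,dt,\qquad
\Theta=p|\mu-vZ|^2+2vF-v^2|Z|^2-v'|Z|^2 ,
\end{equation}
where $v$ and $v'$ are evaluated at $Y$. Since $v$ is bounded and $\nabla g$ has linear growth, \eqref{close} implies that for every $\varepsilon>0$,
\begin{equation}\label{theta}
\big|\Theta-H_p(Z,v(Y))+v'(Y)|Z|^2\big|\le\varepsilon|Z|^2+C'_\varepsilon .
\end{equation}

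\begin{proposition}\label{prop-RH}
Suppose that \eqref{close} holds and $|J|<\ell(p)$. Then
\[
\E_t\big[(\cE(\mu)_T/\cE(\mu)_t)^p\big]\le C,\qquad t\in[0,T],
\]
where $C$ depends only on $p$, $g$, $T$, $|J|$ and the constants in \eqref{close}.
\end{proposition}

\begin{proof}
By monotone convergence, $\int_\R(h_p(v)^++2\varepsilon)^{-1}dv>|J|$ for some $\varepsilon>0$. This integral is the length of a maximal interval of existence for the equation $v'=h_p(v)^++2\varepsilon$. The equation therefore has a solution $v\in C^1(J)$. For this $v$, the estimates \eqref{hunif} and \eqref{theta} give $\Theta\le C$. So for a suitable constant $C$, the process $e^{-Ct}\cE(\mu)_t^pB(Y_t)$ is a positive local supermartingale, and hence a supermartingale. The claim follows because $B$ is bounded above and away from zero on $J$.
\end{proof}

For the converse we perturb the same differential equation in the opposite direction.

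\begin{lemma}\label{lem-sub}
Suppose that $\ell(p)<\infty$, and let $\delta\in(0,1)$. There are $\varepsilon>0$, a compact interval $J$ with $|J|<\ell(p)$, and functions $v\in C^1(J)$ and $B\in C^2(J)$ such that
\[
v'=h_p(v)-2\varepsilon,\qquad B'=-(p-1)vB,\qquad 0<B\le1 .
\]
Moreover, $B(y_0)=1$ at an interior point $y_0$, and $B\le\delta$ at both endpoints. The interval and the functions may be translated arbitrarily.
\end{lemma}

\begin{proof}
Here $\min h_p>0$. By \eqref{hgrowth}, we can choose $R$ so that the integrals of $(p-1)|w|/h_p(w)$ over $[-R,0]$ and over $[0,R]$ are both at least $\log(1/\delta)$. Next choose $\varepsilon>0$ so small that $2\varepsilon<\min h_p$ and
\[
m:=\int_{-R}^R\frac{dw}{h_p(w)-2\varepsilon}<\ell(p).
\]
On $J=[0,m]$, the solution of $v'=h_p(v)-2\varepsilon$ with $v(0)=-R$ increases to $v(m)=R$. Let $y_0$ be its zero, and set $B(y)=\exp\big(-(p-1)\int_{y_0}^yv\big)$. The substitution $w=v(y)$ shows that $B(0)\le\delta$ and $B(m)\le\delta$.
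\end{proof}

\begin{proposition}\label{prop-sharp}
If $\ell(p)\le M$, then $\sup_{\xi\in\cU_I}\E[(q^\xi_T)^p]=\infty$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$ and take $\varepsilon,J,v,B,y_0$ from Lemma \ref{lem-sub}. Since $|J|<M$, after a translation there are $t_0<t_1$ such that $J\subset(y^-(t),y^+(t))$ for all $t\in[t_0,t_1]$.

The functions $y\mapsto H_p(z,v(y))/|z|^2$, $|z|\ge1$, are equicontinuous on $J$. By the definition of $h_p$, there is therefore $\rho>0$ with the following property. For every $N\ge1$ and $y\in J$, some vector $z(y)$ satisfies $|z(y)|\ge N$ and
\begin{equation}\label{choice}
H_p\big(z(y),v(y')\big)\ge\big(h_p(v(y'))-\varepsilon\big)|z(y)|^2
\quad\text{for }y'\in J,\ |y'-y|\le\rho .
\end{equation}

We solve $dY=-f(t,Y,Z)\,dt+Z^{\intercal}dW$ forward from $Y_{t_0}=y_0$. We use $Z=z(y_0)$ until $Y$ reaches a point $y_1=y_0\pm\rho$, then $Z=z(y_1)$ until $Y$ has moved by $\rho$ again, and so on. Let $\tau$ be the smaller of $t_1$ and the first time at which $Y$ reaches an endpoint of $J$. Only finitely many vectors $z(y)$ occur. Hence the coefficients are bounded and the switching times do not accumulate.

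Outside $[t_0,\tau]$, put $Z=0$ and continue $Y$ along $\dot y=-f(t,y,0)$. The process $Y$ stays between $y^-$ and $y^+$. Thus $\xi:=Y_T$ belongs to $\cU_I$, and $(Y,Z)=(Y^\xi,Z^\xi)$ by (P1).

On $[t_0,\tau]$, condition \eqref{close} holds for $F=f(t,Y,Z)$ and $\mu=\mu^\xi$, with constants independent of $N$. By \eqref{theta} and \eqref{choice}, for all large $N$,
\[
\Theta\ge\tfrac34\varepsilon|Z|^2-C\ge\tfrac12\varepsilon N^2 .
\]
Put $D_t=\cE(\mu)_t/\cE(\mu)_{t_0}$ and $\lambda=(p-1)\varepsilon N^2/4$. By \eqref{ito}, the process $e^{-\lambda(t-t_0)}D_t^pB(Y_t)$ stopped at $\tau$ is a local submartingale. It is a true submartingale because $\mu$ and $Z$ are bounded. At time $\tau$, either $B(Y_\tau)\le\delta$ or $\tau=t_1$. Therefore
\[
1\le\E[D_\tau^p]\,\big(\delta+e^{-\lambda(t_1-t_0)}\big),
\]
and $\E[D_\tau^p]\ge1/(2\delta)$ for large $N$. Finally, $\cE(\mu)$ is a martingale and $D_\tau$ is independent of $\cF_{t_0}$, so
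\[
e^{pLT}\E[(q_T^\xi)^p]\ge\E[\cE(\mu)_\tau^p]=\E[\cE(\mu)_{t_0}^p]\,\E[D_\tau^p]\ge\frac1{2\delta}.
\]
Since $\delta$ was arbitrary, the supremum is infinite.
\end{proof}

\subsection{The threshold}

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold, let $M$ be given by \eqref{M}, and let $p,r\in(1,\infty)$ be conjugate. The following statements are equivalent.
\begin{itemize}
\item[(a)] $M<\ell(p)$, that is, $r>r_c(M)$.
\item[(b)] $\sup_{\xi\in\cU_I}\|q^\xi\|_{\cS^p}<\infty$.
\item[(c)] There is $C$ such that $\|Y^{\xi'}-Y^\xi\|_{\cS^r}+\|Z^{\xi'}-Z^\xi\|_{2,r}\le C\|\xi'-\xi\|_{L^r}$ for all $\xi,\xi'\in\cU_I$.
\item[(d)] There is $C$ such that $|\cY(\xi')-\cY(\xi)|\le C\|\xi'-\xi\|_{L^r}$ for all $\xi,\xi'\in\cU_I$.
\end{itemize}
In particular, they hold for every $r>1$ if and only if $g$ is entropic at infinity.

Suppose that Assumption \ref{A2} also holds, and let $1\le r<\infty$. Then the supremum of the exponents $\alpha>0$ for which there is an estimate
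\begin{equation}\label{holder}
|\cY(\xi')-\cY(\xi)|\le C\|\xi'-\xi\|_{L^r}^{\alpha},\qquad\xi,\xi'\in\cU_I,
\end{equation}
equals $\min\{1,\,r/r_c(M)\}$.
\end{theorem}

\begin{proof}
Write $r_c=r_c(M)$. For $\xi\in\cU_I$, the process $Y^\xi-y^-$ takes values in $[0,M]$. It satisfies \eqref{close} with $F=f(t,Y^\xi,Z^\xi)-f(t,y^-,0)$ and $\mu=\mu^\xi$, uniformly in $\xi$. By Proposition \ref{prop-RH},
\begin{equation}\label{RH}
\E_t\big[(q^\xi_T/q^\xi_t)^{p_1}\big]\le C_{p_1},\qquad \xi\in\cU_I,
\end{equation}
whenever $M<\ell(p_1)$. Doob's inequality for $\cE(\mu^\xi)$ now shows that (a) implies (b).

Assume (a) again. Choose $r_1\in(r_c,r)$, and let $p_1$ be its conjugate. The segment between $\xi$ and $\xi'$ lies in $\cU_I$. Lemma \ref{lem-der}, the mean value theorem, H\"older's inequality and \eqref{RH} give
\[
\big|\E[\one_A\Delta Y_t]\big|\le C\,\E\Big[\one_A\big(\E_t|\xi'-\xi|^{r_1}\big)^{1/r_1}\Big],\qquad A\in\cF_t .
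\]
Hence $|\Delta Y_t|\le C(\E_t|\xi'-\xi|^{r_1})^{1/r_1}$. Doob's inequality with exponent $r/r_1$ and Lemma \ref{lem-Z} yield (c). Clearly (c) implies (d).

For $\xi\in\cU_I$, let $A_-$ be the event that $\xi$ lies in the lower half of $I$, and let $A_+$ be its complement. Assume (d). For bounded $\eta\ge0$, small perturbations of $\xi$ in the directions $\eta\one_{A_-}$ and $-\eta\one_{A_+}$ stay in $\cU_I$. Lemma \ref{lem-der} then gives $\E[q_T^\xi\eta]\le2C\|\eta\|_{L^r}$, so that $\|q^\xi_T\|_{L^p}\le2C$. Thus each of (b) and (d) implies (a), by Proposition \ref{prop-sharp}. The assertion about entropic generators follows from Lemma \ref{lem-ell}.

It remains to treat \eqref{holder}. Constant terminal values and \eqref{rep} show that $\alpha\le1$ is necessary. This settles the case $r>r_c$. Let $r\le r_c$. For every $r_1>r_c$, statement (d) gives
\[
|\cY(\xi')-\cY(\xi)|\le C\|\xi'-\xi\|_{L^{r_1}}\le C\|\xi'-\xi\|_{L^r}^{r/r_1}.
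\]
So the supremum is at least $r/r_c$, and we may assume $r_c>1$.

Suppose that \eqref{holder} holds with $\alpha>r/r_c$. Choose $\sigma<1$ with $1/r_c<\sigma\le\alpha/r$. Given $A\in\cF_T$, apply Lemma \ref{lem-low} to $A\cap A_-$ with $x=|I|/2$ and to $A\cap A_+$ with $x=-|I|/2$. This gives
\begin{equation}\label{weak}
\E[q_T^\xi\one_A]\le C\,\PP(A)^\sigma,\qquad \xi\in\cU_I,\ A\in\cF_T .
\end{equation}
The choice $A=\{q^\xi_T>s\}$ yields $\PP(q^\xi_T>s)\le(C/s)^{1/(1-\sigma)}$. Since $1/(1-\sigma)>p_c$, the variables $q^\xi_T$ are bounded in $L^{p_c}$. As $\ell(p_c)=M$, this contradicts Proposition \ref{prop-sharp}.
\end{proof}

For quadratic forms the integral is elementary. Such generators describe recursive utilities in which the aversion to risk or ambiguity depends on its source \cite{SS}.

\begin{corollary}\label{forms}
Let Assumption \ref{A1} hold with $g(z)=\frac12z^{\intercal}\Gamma z$, where $\Gamma$ is symmetric with smallest eigenvalue $a$ and largest eigenvalue $b>a$. Then $r_c(M)$ is the unique $r>1$ such that $ra<b$, $a<rb$ and
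\begin{equation}\label{explicit}
M=\frac1a\log\frac{rb-a}{r(b-ra)}+\frac1b\log\frac{r(rb-a)}{b-ra}.
\end{equation}
If $a=0$ or $b=0$, the corresponding term is read as a limit. In particular:

(i) If $\Gamma$ is positive or negative definite, then (b)--(d) hold for every compact interval $I$ if and only if $r$ is at least the condition number of $\Gamma$.

(ii) If $a<0<b$, then $\log r_c(M)=\frac{|a|b}{|a|+b}M+O(1)$ as $M\to\infty$. If $a=-b$, then $r_c(M)=e^{bM/2}$.
\end{corollary}

\begin{proof}
The number $h_p(v)$ is the maximum, over the eigenvalues $c$ of $\Gamma$, of
\begin{equation}\label{hc}
p(c-v)^2+vc-v^2=(p-1)(v-c)(v-rc).
\end{equation}
This expression is convex in $c$. Its maximum is attained at $c=a$ for $v\ge v_*$ and at $c=b$ for $v\le v_*$, where $v_*=r(a+b)/(r+1)$. We have
\[
v_*-a=\frac{rb-v_*}{r}=\frac{rb-a}{r+1},\qquad b-v_*=\frac{v_*-ra}{r}=\frac{b-ra}{r+1}.
\]
Hence $h_p>0$ everywhere exactly when $ra<b$ and $a<rb$. In that case, since $(p-1)(r-1)=1$,
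\[
\ell(p)=\frac1a\log\frac{v_*-a}{v_*-ra}+\frac1b\log\frac{rb-v_*}{b-v_*},
\]
which is the right side of \eqref{explicit}. For definite $\Gamma$, it follows that $\ell(p)=\infty$ exactly when $r$ is at least the condition number. Since $M\ge|I|$, this proves (i). Part (ii) is read off from \eqref{explicit}.
\end{proof}

We return to the control system of \cite{JX}. In its backward formulation, the control $\xi$ takes values in a convex set $K\subset\R^n$. The pair $(X,\theta)$ solves a Lipschitz BSDE with terminal value $\xi$. The pair $(Y,Z)$ solves a scalar BSDE with terminal value $\Phi(\xi)$ and generator $G(t,X,Y,Z,\theta)$. The functions $\Phi$, $\Phi_x$, $G_y$ and $G(t,x,0,0,\theta)$ are bounded, and for bounded $y$,
\[
|G_x|\le C(1+|z|^2),\qquad |G_z|+|G_\theta|\le C(1+|z|).
\]

\begin{corollary}\label{control}
Let Assumptions 2.1 and 2.2 of \cite{JX} hold. Suppose that $G_z-\nabla g(z)=o(|z|)$, uniformly in $(t,x,\theta)$ and in bounded $y$. Suppose also that the processes $Y^\xi$ of all admissible controls take values in one compact interval of length $M$. Then for every $r>r_c(M)$, the adjoint processes in the maximum principle of \cite{JX} belong to $\cS^{r/(r-1)}$, and
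\[
|Y_0^{\xi'}-Y_0^\xi|\le C\|\xi'-\xi\|_{L^r}
\]
for all admissible $\xi,\xi'$. For each $g$ and $M$ there is such a system for which this estimate fails whenever $1<r\le r_c(M)$.
\end{corollary}

\begin{proof}
Let $p$ be conjugate to $r$, and choose $p_1>p$ with $M<\ell(p_1)$. Define $q$ by \eqref{adjoint} with $G$ in place of $f$. By Proposition \ref{prop-RH} and Doob's inequality, $\|q\|_{\cS^{p_1}}$ is bounded uniformly in the control. So are all moments of $\int_0^T|Z|^2dt$ \cite[Section 2.2]{JX}. By H\"older's inequality,
\begin{equation}\label{forcing}
\Big\|\int_0^Tq\,|G_x|\,dt\Big\|_{L^p}+\|q\,G_\theta\|_{2,p}\le C .
\end{equation}
One adjoint process of \cite{JX} is a multiple of $q$. The other solves a linear equation with bounded coefficients, whose forcing terms are multiples of $qG_x\,dt$ and $qG_\theta\,dW$. By \eqref{forcing} it lies in $\cS^p$.

The first-order expansion in \cite[Section 3.1]{JX} does not use optimality. It shows that the derivative of $Y_0$ along the segment from $\xi$ to $\xi'$ is
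\[
\E\Big[q_T\Phi_x^{\intercal}(\xi'-\xi)+\int_0^Tq_t\big(G_x^{\intercal}\hat X_t+\langle G_\theta,\hat\theta_t\rangle\big)dt\Big].
\]
Here $(\hat X,\hat\theta)$ solves a homogeneous linear BSDE with bounded coefficients and terminal value $\xi'-\xi$. Thus $\|\hat X\|_{\cS^r}+\|\hat\theta\|_{2,r}\le C\|\xi'-\xi\|_{L^r}$, and the estimate follows from \eqref{forcing}.

For the last assertion, take $n=1$, $dX=\theta\,dW$, $K=[0,M]$, $\Phi(x)=x$ on $K$, and $G=g(z)-g(0)$. Theorem \ref{main} applies to this system.
\end{proof}

The risk-sensitive and robust utility generators that motivate \cite{JX} are entropic at infinity. For them, under the assumptions of \cite{JX}, Corollary \ref{control} holds for every $r>1$.

\subsection{Markovian terminal values}

The terminal values in Proposition \ref{prop-sharp} depend on the path of $W$. For quadratic forms this dependence can be removed. In this subsection $f(z)=\frac12z^{\intercal}\Gamma z$, with extreme eigenvalues $a\le b$. Thus $M=|I|$, and $\cY(\Phi(W_T))$ is the value at $(T,0)$ of the solution of
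\[
\partial_tu=\tfrac12\Delta u+\tfrac12\nabla u^{\intercal}\Gamma\nabla u,\qquad u(0,\cdot)=\Phi .
\]

By a \emph{tree} we mean a finite rooted binary tree in which each internal node carries a label $c\in\{a,b\}$ and positive transition probabilities $\pi_+,\pi_-$. Let $P_i$ be the resulting probability of the leaf $i$. Given values $x_i\in I$ at the leaves, we work back to the root: a node whose children have values $x_\pm$ receives the value
\begin{equation}\label{mean}
c^{-1}\log(\pi_+e^{cx_+}+\pi_-e^{cx_-}).
\end{equation}
For $c=0$, exponential means are read as arithmetic means. Let $\Psi(x)$ be the value of the root.

\begin{lemma}\label{lem-tree}
For every tree and every $\varepsilon>0$, there is a Borel partition $(E_i)$ of $\R^d$, indexed by the leaves, such that for all $i$ and all leaf values $x$,
\[
|\PP(W_T\in E_i)-P_i|\le\varepsilon,\qquad
\Big|\cY\Big(\sum_jx_j\one_{E_j}(W_T)\Big)-\Psi(x)\Big|\le\varepsilon .
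\]
\end{lemma}

\begin{proof}
We use induction on the number of leaves. The case of one leaf is trivial. A larger tree arises from a smaller one by splitting a leaf, with data $c$ and $\pi_\pm$. Take a partition for the smaller tree with error $\varepsilon/2$, and let $E$ be the cell of that leaf. Let $\mathbf e$ be a unit eigenvector of $\Gamma$ for $c$. Split $E$ according to whether the fractional part of $N\mathbf e^{\intercal}w$, $w\in E$, is less than $\pi_+$. By the Riemann--Lebesgue lemma, the probabilities of the two parts tend to $\pi_\pm\PP(W_T\in E)$ as $N\to\infty$.

Fix leaf values $x$, and let $\Phi_N$ be the associated step function on the new partition. On $E$ it has the form $\psi(N\mathbf e^{\intercal}w)$, where $\psi$ is periodic with values $x_\pm$. Let $\Phi$ equal $\Phi_N$ outside $E$ and the mean \eqref{mean} on $E$. It suffices to prove
\begin{equation}\label{homog}
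\cY(\Phi_N(W_T))\longrightarrow\cY(\Phi(W_T)).
\end{equation}
Indeed, both sides are $1$-Lipschitz in $x$ for the maximum norm, so the convergence is then uniform in $x$.

For $t<T$, set
\[
\xi_{N,t}=\psi(N\mathbf e^{\intercal}W_T)\one_E(W_t)+\Phi(W_t)\one_{E^c}(W_t).
\]
The corresponding solution at a time $s\ge t$ is
\[
\one_E(W_t)\,c^{-1}\log\E_s\big[e^{c\psi(N\mathbf e^{\intercal}W_T)}\big]+\Phi(W_t)\one_{E^c}(W_t),
\]
because the integrand $Z$ of this process is parallel to $\mathbf e$, so that $f(Z)=\frac c2|Z|^2$. At $s=t$, this expression converges boundedly to $\Phi(W_t)$ as $N\to\infty$. By Theorem \ref{main}, $\cY$ is uniformly continuous on $\cU_I$ for the $L^1$ norm. Since $f(0)=0$, it follows that $\cY(\xi_{N,t})\to\cY(\Phi(W_t))$.

If $W_t$ and $W_T$ lie in the same cell of the old partition, then $\xi_{N,t}=\Phi_N(W_T)$ and $\Phi(W_t)=\Phi(W_T)$. The probability of this event does not depend on $N$ and tends to one as $t\uparrow T$. Uniform continuity now gives \eqref{homog}.
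\end{proof}

\begin{theorem}\label{markov}
Let $f(z)=\frac12z^{\intercal}\Gamma z$, and restrict $\xi$ and $\xi'$ to terminal values $\Phi(W_T)$ with $\Phi:\R^d\to I$ smooth. For $1<r<\infty$, estimate (d) holds on this class if and only if $r>r_c(|I|)$. For $1\le r\le r_c(|I|)$, the supremum of the exponents in \eqref{holder} on this class is $r/r_c(|I|)$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, only sharpness for $a<b$ has to be proved. Suppose that \eqref{holder} holds for smooth functions $\Phi$. By continuity of $\cY$, it holds for Borel functions. By Lemma \ref{lem-tree}, every tree then satisfies, with the same constant,
\begin{equation}\label{treeest}
|\Psi(x')-\Psi(x)|\le C\Big(\sum_iP_i|x_i'-x_i|^r\Big)^{\alpha/r}.
\end{equation}

Let $p=p_c$. Given $\delta$, take $\varepsilon,J,v,B,y_0$ from Lemma \ref{lem-sub}, with $J$ in the interior of $I$. We build a tree from a walk that starts at $y_0$ and has steps $\zeta=\pm\rho$. At a position $y$, choose the label $c\in\{a,b\}$ that maximizes \eqref{hc} at $v=v(y)$. Choose $\pi_\pm$ so that the mean \eqref{mean} of the values $y\pm\rho$ is $y$. Then $\E[\zeta]=-c\rho^2/2+o(\rho^2)$. By Taylor's formula, uniformly in $y$,
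\begin{align*}
\E\big[e^{pc\zeta}B(y+\zeta)\big]
&=B(y)+\frac{\rho^2}2\big(B''+(2p-1)cB'+p(p-1)c^2B\big)(y)+o(\rho^2)\\
&=B(y)\big(1+\varepsilon(p-1)\rho^2+o(\rho^2)\big).
\end{align*}
Fix $\rho$ so small that the last factor is at least some $\Lambda>1$, and that $B\le2\delta$ within distance $\rho$ of the endpoints of $J$. Stop the walk when it comes within this distance, or after $n$ steps.

For a leaf $i$, let $x_i$ be its position, and let $q_i$ be the product of the factors $e^{c\zeta}$ along its branch. Optional stopping gives
\[
1\le(2\delta+\Lambda^{-n})\sum_iP_iq_i^p .
\]
Hence the sums $\sum_iP_iq_i^p$ are unbounded over all these trees.

Differentiating \eqref{mean} shows that $\partial_i\Psi(x)=P_iq_i$. If $\alpha=1$ and $r\le r_c$, then \eqref{treeest} bounds $\sum_iP_iq_i^p$ by duality, which is a contradiction.

Now let $\alpha>r/r_c$. When the leaf values are changed, the increments of the node values obey the recursion \eqref{mean} with the probabilities $\pi_\pm e^{\pm c\rho}$. Exponential means increase with $c$. Put $k=\max(|a|,|b|)$. For $s>0$ and a set $A$ of leaves, we obtain
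\[
\Psi(x+s\one_A)-\Psi(x)\ge-\frac1k\log\sum_iP_iq_ie^{-ks\one_A(i)}\ge\frac{1-e^{-ks}}k\sum_{i\in A}P_iq_i .
\]
The same lower bound holds for $\Psi(x)-\Psi(x-s\one_A)$. Together with \eqref{treeest}, these bounds give \eqref{weak} on the trees, with a uniform constant. As in the proof of Theorem \ref{main}, the sums $\sum_iP_iq_i^p$ are then bounded, which is again a contradiction.
\end{proof}

\section{An application to uniqueness with unbounded terminal values}

In this section $f=g(z)$, where $g(\lambda z)=\lambda^2g(z)$ for $\lambda\ge0$ and $\nabla g$ is $L$-Lipschitz. Assumptions \ref{A1} and \ref{A2} then hold. Put
\[
a=2\min_{|z|=1}g(z),\qquad b=2\max_{|z|=1}g(z).
\]
Euler's identity gives $z^{\intercal}\nabla g(z)=2g(z)$. For bounded $\xi$, the drift of $Y=Y^\xi$ therefore changes sign under $\Q=\Q^\xi$:
\begin{equation}\label{Qdyn}
dY_t=g(Z_t)\,dt+Z_t^{\intercal}dW^{\Q}_t,
\end{equation}
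where $W^{\Q}$ is a $\Q$-Brownian motion.

To follow the constants as the interval grows, we use the relative entropy in place of the $p$-th moment of $q_T$, as Delbaen, Hu and Richou \cite{DHR} did for convex generators. By (P2), it is finite and equals
\[
\mathrm{Ent}(\xi):=\E^{\Q}[\log q_T^\xi]=\frac12\E^{\Q}\int_0^T|\nabla g(Z_t)|^2dt .
\]
We use the entropy inequality
\begin{equation}\label{entineq}
\E^{\Q}[\eta]\le\mathrm{Ent}(\xi)+\log\E[e^\eta]\qquad\text{for bounded }\eta .
\end{equation}

\begin{lemma}\label{lem-ent}
Let $\xi$ be bounded.

(i) If $g$ does not change sign, then $\mathrm{Ent}(\xi)\le2\log\E[e^{2L|\xi|}]$.

(ii) If $a<0<b$ and $|\xi|\le m$, then $\mathrm{Ent}(\xi)\le Ce^{2\kappa m}$, where $\kappa=|a|b/(|a|+b)$ and $C$ depends only on $g$.
\end{lemma}

\begin{proof}
(i) Passing to $(-Y,-Z)$ if necessary, we may assume $g\ge0$. The inequality $0\le g(z-\nabla g(z)/L)\le g(z)-|\nabla g(z)|^2/(2L)$ gives $|\nabla g|^2\le2Lg$. Moreover, $Y_0\ge\E[\xi]$. By \eqref{Qdyn} and \eqref{entineq},
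\[
\mathrm{Ent}(\xi)\le L\,\E^{\Q}[\xi-Y_0]\le\tfrac12\mathrm{Ent}(\xi)+\tfrac12\log\E\big[e^{2L(\xi-\E[\xi])}\big].
\]
The claim follows from Jensen's inequality.

(ii) Define $U\in C^2(\R)$ by
\[
U(x)=\frac{e^{|a|x}-1-|a|x}{a^2}\quad(x\ge0),\qquad U(x)=\frac{e^{-bx}-1+bx}{b^2}\quad(x\le0).
\]
Then $U\ge0$, and $U''+cU'\ge1$ for every $c\in[a,b]$. Choose $y_*$ with $|a|(m-y_*)=b(m+y_*)$. The common value is $2\kappa m$. Since $|Y|\le m$, It\^o's formula and \eqref{Qdyn} give
\[
\frac12\E^{\Q}\int_0^T|Z_t|^2dt\le\max_{|y|\le m}U(y-y_*)\le Ce^{2\kappa m}.
\]
It remains to use $|\nabla g(z)|\le L|z|$.
\end{proof}

\begin{theorem}\label{unique}
Let $f=g(z)$ be positively homogeneous of degree two with a Lipschitz gradient.

(i) Suppose that $g$ does not change sign. Then for each terminal value, \eqref{bsde} has at most one solution such that $\E[e^{kY^*}]<\infty$ for all $k>0$.

(ii) Suppose that $a<0<b$, and let $\kappa=|a|b/(|a|+b)$. If $k>2\kappa$, then for each terminal value there is at most one solution such that
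\begin{equation}\label{class}
\E\big[\exp\big(e^{kY^*}\big)\big]<\infty .
\end{equation}

(iii) Suppose that $a<0<b$ and $0<k<2\kappa$. Then some terminal value admits two distinct solutions that satisfy \eqref{class}. In particular, the conclusion of (i) fails for every $g$ that changes sign.
\end{theorem}

\begin{proof}
\textbf{Step 1: uniqueness.} Let $Y$ and $Y'$ be solutions with the same terminal value, and put $R=Y^*\vee(Y')^*$. For $m>|Y_0|\vee|Y_0'|$, let $\tau_m$ be the smaller of $T$ and the first time at which $|Y|\vee|Y'|$ reaches $m$. Since $g(0)=0$, the processes stopped at $\tau_m$ are bounded solutions. For a stopping time $\sigma\le\tau_m$, set
\[
D(\sigma)=\cY(Y_\sigma\vee Y'_\sigma)-\cY(Y_\sigma\wedge Y'_\sigma)\ge0 .
\]
The solution with terminal value $Y_{\tau_m}\vee Y'_{\tau_m}$ dominates $Y_\sigma\vee Y'_\sigma$ at time $\sigma$, and the reverse inequality holds for the minimum. Hence $D(\sigma)\le D(\tau_m)$.

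We have $|Y_{\tau_m}-Y'_{\tau_m}|\le2m\one_{\{R\ge m\}}$. By Lemma \ref{lem-der}, the mean value theorem and \eqref{entineq}, for every $K>0$,
\[
D(\tau_m)\le\frac1K\Big(\sup_{|\xi|\le R\wedge m}\mathrm{Ent}(\xi)+\log\big(1+e^{2Km}\,\PP(R\ge m)\big)\Big).
\]
In case (i), the supremum is at most $2\log\E[e^{2LR}]$. We let $m\to\infty$ and then $K\to\infty$. In case (ii), we take $K=e^{km}/(2m)$. The logarithm is then bounded by \eqref{class}, and Lemma \ref{lem-ent} gives $D(\tau_m)\le Cme^{(2\kappa-k)m}$.

In both cases $D(\tau_m)\to0$. Thus $D(t\wedge\tau_j)=0$ for all $t$ and all large $j$. Strict comparison gives $Y=Y'$, and hence $Z=Z'$.

\textbf{Step 2: a solution that grows slowly under $\Q$.} Let $a<0<b$ and $0<k<2\kappa$. Choose $\theta\in(0,1)$ with $k<2\kappa\theta^2$. Choose unit vectors $\mathbf e_\pm$ with $2g(\mathbf e_+)=b$ and $2g(\mathbf e_-)=a$. For $s_0\ge1$ and $t<T$, put
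\[
s(t)=s_0+\frac{t}{T-t},\qquad \chi=\frac1{2\theta^2}\Big(\frac1b-\frac1{|a|}\Big),\qquad X_t=Y_t-\chi\log s(t).
\]
Here $Y$ solves $dY=-g(Z)\,dt+Z^{\intercal}dW$ forward from $X_0=0$, with $Z_t=\sqrt{s'(t)}\,\mathbf e_\pm$. We use $\mathbf e_+$ until $X$ reaches $1$, then $\mathbf e_-$ until $X$ reaches $-1$, and so on.

For each $t<T$, the process $Z$ is bounded on $[0,t]$. Hence $q=\cE(\nabla g(Z))$ defines a probability $\Q_t=q_t\PP$, under which \eqref{Qdyn} holds on $[0,t]$. Under $\Q_t$ and in the clock $s$, the process $X$ has unit variance and drift $c/2-\chi/s$, where $c\in\{a,b\}$. We have $c=a$ when $X>1$, and $c=b$ when $X<-1$.

Let $V(x)=e^{\theta|a|x}+e^{-\theta bx}$. Take $s_0$ so large that $2|\chi|/s_0\le(1-\theta)\min(|a|,b)$. When $X>1$, the first term of $V(X)$ has nonpositive drift and the second has bounded drift. When $X<-1$, the roles are exchanged. Hence the drift of $V(X)$ is at most $C_0\,ds$, with $C_0$ independent of $s_0$.

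Next, put $\gamma=\min(a^2,b^2)$. Euler's identity gives $|\nabla g(Z)|^2\ge\gamma s'$. Moreover, $q^{-1/2}\exp\big(\frac18\int|\nabla g(Z)|^2dt\big)$ is a $\Q_t$-martingale. It follows that
\[
N=V(X)\,s^{-1/\theta}+\frac{C_0\theta}{1-\theta}\,s^{1-1/\theta}+\frac14\,q^{-1/2}e^{\gamma(s-s_0)/8}
\]
is a positive $\Q_t$-supermartingale on $[0,t]$. Enlarge $s_0$ so that $N_0\le\frac12$. Let $\tau$ be the first time at which $N$ reaches $1$, with $\tau=T$ if there is none. By the maximal inequality,
\begin{equation}\label{survive}
\Q_t(\tau>t)\ge\tfrac12\qquad\text{for all }t<T .
\end{equation}

On $\{\tau>t\}$ we have $q_t\ge\frac1{16}e^{\gamma(s(t)-s_0)/4}$. Since $\E[q_t]=1$, it follows that
\[
\PP(\tau>t)\le16\,e^{-\gamma(s(t)-s_0)/4}.
\]
Thus $\tau<T$ $\PP$-a.s., and $s(\tau)$ has a finite exponential moment. Up to time $\tau$ we also have $V(X)\le s^{1/\theta}$. Therefore
\[
-\frac{\log s}{\theta^2b}\le X\le\frac{\log s}{\theta^2|a|},
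\qquad\text{that is,}\qquad |Y|\le\frac{\log s}{2\kappa\theta^2}.
\]
From now on we stop $Y$ at $\tau$ and put $Z=0$ after $\tau$. Then $(Y,Z)$ solves \eqref{bsde} with $\xi=Y_\tau$, and
\[
e^{k(Y^*+1)}\le e^k\,s(\tau)^{k/(2\kappa\theta^2)}.
\]
The power of $s(\tau)$ is less than one. Hence every process within distance one of $Y$ satisfies \eqref{class}.

\textbf{Step 3: a second solution.} Let $t_j\uparrow T$, and let $(Y^j,Z^j)$ be the solution with the bounded terminal value
\[
\xi_j=Y_{t_j}+\one_{\{\tau>t_j\}}.
\]
The solution with terminal value $Y_{t_j}$ is $Y$ stopped at $t_j$. So \eqref{rep} gives
\begin{equation}\label{sandwich}
0\le Y^j_t-Y_t\le\one_{\{\tau>t\}},\qquad t\le t_j .
\end{equation}
By Lemma \ref{lem-low} and \eqref{survive}, there is $c_1>0$ such that $Y^j_0-Y_0\ge c_1$ for all $j$.

Applying \eqref{sandwich} with index $j+1$ at time $t_j$ gives $Y^{j+1}_{t_j}\le\xi_j$. By comparison, $Y^{j+1}\le Y^j$ on $[0,t_j]$. For fixed $i$, the variables $Y^j_{t_i}$ therefore converge boundedly as $j\to\infty$. By Theorem \ref{main}(c) with a large $r$, the pairs $(Y^j,Z^j)$ converge on $[0,t_i]$ to a solution.

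These limits define a solution $(Y',Z')$ on $[0,T)$ with $Y\le Y'\le Y+1$ and $Y'_0\ge Y_0+c_1$. By \eqref{sandwich}, $Y'=\xi$ on $[\tau,T)$, and so $Z'=0$ there. Since $\tau<T$ a.s., the pair $(Y',Z')$ solves \eqref{bsde} on $[0,T]$ with terminal value $\xi$. Both solutions satisfy \eqref{class} by Step 2.
\end{proof}

\begin{remark}
For an indefinite quadratic form, Corollary \ref{forms} shows that $r_c(2m)$ is of order $e^{2\kappa m}$. The threshold in Theorem \ref{unique} thus compares $-\log\PP(Y^*>m)$ with the critical exponent of the interval $[-m,m]$. For $g(z)=\frac12(z_1^2-z_2^2)$, and for $g(z)=\frac12z|z|$ when $d=1$, the threshold is $k=1$. We do not decide the endpoint $k=2\kappa$.
\end{remark}

\end{document}
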